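# Every Expansion of a Score Difference Is a Chickering Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

Chickering (2002) proved that a DAG $\mathcal G$ can be turned into any of its independence maps $\mathcal H$ by covered edge reversals and edge additions. Each addition changes the score by one local term, so such a sequence expands the score difference between $\mathcal H$ and $\mathcal G$ as a sum of terms. We ask which sums arise in this way, and show that all of them do: any terms that formally add up to the difference can be ordered into a legal sequence. The order can be chosen so that no v-structure appears other than those of $\mathcal G$ and $\mathcal H$. We then show that any two expansions are connected by repeatedly rewriting two terms with the chain rule. As a consequence of the ordering theorem, we obtain the exact finite-sample null distribution of the likelihood ratio between any two nested Gaussian DAG models, including those with no common node ordering.

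## 1. Introduction

The optimality of Greedy Equivalence Search (GES) rests on a theorem conjectured by Meek (1997) and proved by Chickering (2002). If $\mathcal H$ is an independence map of $\mathcal G$, then some sequence of covered edge reversals and edge additions leads from $\mathcal G$ to $\mathcal H$. Such a sequence is now called a *Chickering sequence*. Its reversals leave the score unchanged. Each addition changes the score by a term that depends only on the endpoints of the new edge and on one parent set.

The theorem supplies one sequence, but there are usually many. We ask the converse question. *If a collection of single-edge terms adds up, as a formal identity, to the score difference between two DAGs, must it come from a Chickering sequence?* There is reason for doubt. A term can be used only when its conditioning set is exactly the parent set of one endpoint, and only if the new edge closes no cycle. A linear identity seems to say nothing about either requirement.

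We prove that the answer is yes, and give a polynomial-time algorithm that finds the order. Thus the validity conditions on the GES operators constrain the order in which terms are used, but they impose nothing on the set of terms beyond its sum. We then prove that, for given endpoints, all such sets are generated from any one of them by a single two-term rewriting rule.

The closest earlier work uses the language of imsets. Studený (2005) deduced from Chickering's theorem that $\mathcal H$ is an independence map of $\mathcal G$ exactly when the difference of their standard imsets has *some* representation as a sum of elementary imsets. Our results describe *all* representations. Kashimura, Sei, Takemura and Tanaka (2011) proved that two-term rewriting connects the representations of a single independence statement. This is the case in which $\mathcal H$ is complete and $\mathcal G$ consists of two possibly overlapping cliques. We extend their theorem to every nested pair of DAGs, and bound the number of steps polynomially in a class that includes their case.

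Chickering and Meek (2015) construct a particular sequence by working downward from $\mathcal H$, with control over the common descendants of each deleted edge. We borrow the downward direction and the focus on sinks of $\mathcal G$ from them, and the removal of common sinks from Chickering (2002). Our control of v-structures is a close relative of theirs. The new difficulty is that the terms are prescribed.

Section 2 fixes notation. Section 3 presents the ordering theorem and its algorithm, and Section 4 the rewriting theorems. Section 5 gives two consequences for Gaussian models, and Section 6 lists open questions. The detailed proofs are in the appendices.

## 2. Background and Notation

Upper-case letters denote nodes, bold letters denote sets of nodes, and juxtaposition denotes union. DAGs being compared share a node set $\mathbf V$ of size $n$.

### 2.1 DAG Models and Independence Maps

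We write $\mathbf{Pa}_Y$ for the parents of $Y$ and $\mathbf{Fa}_Y=\mathbf{Pa}_Y\cup\{Y\}$ for its *family*, adding the DAG as a superscript when needed. A *sink* is a node without children. A *clique* is any set of pairwise adjacent nodes. A *v-structure* is a configuration $X\to Z\leftarrow Y$ with $X$ and $Y$ non-adjacent.

We write $\perp_{\mathcal G}$ for d-separation in $\mathcal G$. It obeys the graphoid axioms of symmetry, decomposition, weak union, contraction and intersection. We write $\mathcal G\le\mathcal H$, and call $\mathcal H$ an *independence map* of $\mathcal G$, if every d-separation of $\mathcal H$ holds in $\mathcal G$. For this it suffices that, in one topological order of $\mathcal H$, each node be d-separated in $\mathcal G$ from its other predecessors by its parents in $\mathcal H$ (Pearl, 1988).

Two DAGs are *equivalent* if they have the same d-separations. Equivalent DAGs have the same adjacencies and v-structures. An edge is *compelled* if it has the same direction in all equivalent DAGs, and *reversible* otherwise. An edge $X\to Y$ is *covered* if $\mathbf{Pa}_Y=\mathbf{Fa}_X$. A *Chickering sequence* is a sequence of DAGs in which each step reverses a covered edge or adds an edge.

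**Theorem 1 (Chickering, 1995, 2002)** *A Chickering sequence from $\mathcal G$ to $\mathcal H$ exists if and only if $\mathcal G\le\mathcal H$. One without additions exists if and only if the two DAGs are equivalent.*

### 2.2 Terms and Expansions

For a real function $f$ on the subsets of $\mathbf V$ with $f(\emptyset)=0$, define the score
$$S_f(\mathcal G)=\sum_Y\big[f(\mathbf{Fa}_Y)-f(\mathbf{Pa}_Y)\big].$$
The maximized log likelihood, BIC and the log BDeu marginal likelihood all have this form.

A *term* $t=\langle X,Y|\mathbf S\rangle$ consists of an unordered *pair* $\mathbf E_t=\{X,Y\}$ and a disjoint *conditioning set* $\mathbf S$. Its *span* is $\mathbf F_t=XY\mathbf S$, and its value is
$$\Delta_tf=f(XY\mathbf S)-f(X\mathbf S)-f(Y\mathbf S)+f(\mathbf S).$$
The *term of an edge* $X\to Y$ is $\langle X,Y|\mathbf{Pa}_Y\setminus X\rangle$. Its value is the score gained when that edge is added.

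**Definition 2 (Expansion)** *An expansion of $(\mathcal G,\mathcal H)$ is a finite multiset $\mathcal T$ of terms such that*
$$S_f(\mathcal H)-S_f(\mathcal G)=\sum_{t\in\mathcal T}\Delta_tf\qquad\text{for every }f.$$

The additions of a Chickering sequence form an expansion. In Studený's terminology, expansions are the representations of $u_{\mathcal G}-u_{\mathcal H}$ by elementary imsets.

### 2.3 Characteristic Sets

Let $\mathcal C(\mathcal G)$ be the collection of sets $\mathbf U$ such that $Y\in\mathbf U\subseteq\mathbf{Fa}_Y$ for some $Y$. By acyclicity this $Y$ is unique, and we call it the *head* of $\mathbf U$. Apart from its singletons, $\mathcal C(\mathcal G)$ is the support of the characteristic imset of Hemmecke, Lindner and Studený (2012). Covered reversals do not change it. Removing a node from $\mathcal G$ removes exactly the members containing that node.

The *block* of a term is $[t]=\{\mathbf U:\mathbf E_t\subseteq\mathbf U\subseteq\mathbf F_t\}$. The next lemma is the usual translation from standard to characteristic imsets.

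**Lemma 3** *$\mathcal T$ is an expansion of $(\mathcal G,\mathcal H)$ if and only if $\mathcal C(\mathcal H)$ is the disjoint union of $\mathcal C(\mathcal G)$ and the blocks of the terms in $\mathcal T$.*

**Proof:** For nonempty $\mathbf U$, let $f_{\mathbf U}(\mathbf W)$ be the indicator of $\mathbf U\subseteq\mathbf W$. These functions form a basis. For $f=f_{\mathbf U}$, the score $S_f(\mathcal G)$ is the indicator of $\mathbf U\in\mathcal C(\mathcal G)$, and $\Delta_tf$ is the indicator of $\mathbf U\in[t]$. $\square$

In particular, an expansion has exactly one term for each pair that is adjacent in $\mathcal H$ but not in $\mathcal G$.

## 3. Ordering an Expansion

Our first result answers the question of the introduction.

**Theorem 4** *Let $\mathcal T$ be any expansion of $(\mathcal G,\mathcal H)$. There is a Chickering sequence from $\mathcal G$ to $\mathcal H$ such that:*

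1. *The terms of its additions are exactly the members of $\mathcal T$.*
2. *Every v-structure of every DAG in the sequence belongs to $\mathcal G$ or to $\mathcal H$.*
3. *It has at most $(n-1)|\mathcal T|+\binom n2$ steps.*

For example, take any path of additions and covered reversals from the empty DAG to a complete DAG. However many v-structures it creates, its terms can be reordered into a path through decomposable models only.

Call a term $t$ *exposed* in $\mathcal H$ if the members of $\mathcal C(\mathcal H)$ containing $\mathbf E_t$ are exactly the members of $[t]$. For a term of an expansion, this just says that every family of $\mathcal H$ containing $\mathbf E_t$ lies within $\mathbf F_t$. The following algorithm therefore runs in polynomial time.

> **Algorithm Order-Terms**$(\mathcal G,\mathcal H,\mathcal T)$
>
> 1. **If** no nodes remain, **Return** the modifications made to $\mathcal H$, undone in reverse order.
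> 2. **If** some $t\in\mathcal T$ is exposed in $\mathcal H$, call Lower$(\mathbf E_t,\mathbf F_t)$, delete the edge joining $\mathbf E_t$, remove $t$ from $\mathcal T$, and **Goto** 1.
> 3. Choose a sink $Z$ of $\mathcal G$ that lies in no span of $\mathcal T$. Call Lower$(\{Z\},\mathbf{Fa}^{\mathcal G}_Z)$, set $Z$ aside in both DAGs, and **Goto** 1.
>
> **Procedure Lower**$(\mathbf E,\mathbf F)$
>
> Let $Y$ be the head of $\mathbf E$ in $\mathcal H$. **While** $\mathbf{Fa}^{\mathcal H}_Y\ne\mathbf F$, take the first node $W$ of $\mathbf F\setminus\mathbf{Fa}^{\mathcal H}_Y$ in a topological order of $\mathcal H$, and reverse $Y\to W$.

We illustrate with an example modeled on one discussed by Chickering (2002, Section 3). Let $\mathcal G$ be $A\to C\leftarrow T\to D\leftarrow B$. In $\mathcal H$, let $A$ and $B$ have no parents, and let $\mathbf{Pa}_D=B$, $\mathbf{Pa}_C=ABD$ and $\mathbf{Pa}_T=ABCD$. The edge between $T$ and $D$ is compelled in opposite directions in the two DAGs, so their classes share no node ordering. One expansion is
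$$\langle C,D|ABT\rangle,\quad\langle B,C|AT\rangle,\quad\langle A,T|BD\rangle,\quad\langle B,T|\emptyset\rangle.$$
The algorithm can reverse $C\to T$, delete $D\to C$ and $B\to C$, set $C$ aside, and delete $A\to T$. The last term is not yet exposed, because $BDT$ is a family. After $D\to T$ is reversed and $D$ is set aside, the term is exposed and $B\to T$ is deleted.

The hard part of the proof is that the sink in Step 3 exists. If it did not, every term and every node would be waiting for another term or node, producing a cycle. We give all nodes one new common parent, which turns each node into a term of a larger expansion. A junction-tree argument then excludes the cycle. Appendix A has the details.

## 4. Moving Between Expansions

Two parents can be added to a node in either order, and this gives a way to rewrite expansions.

**Definition 5 (Exchange)** *An exchange replaces the two terms $\langle X,A|\mathbf S\rangle,\langle X,B|A\mathbf S\rangle$ by $\langle X,B|\mathbf S\rangle,\langle X,A|B\mathbf S\rangle$.*

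An exchange preserves the sum of the values, and its inverse is again an exchange. Exchanges do not account for all identities among terms (see Hemmecke et al., 2008). For instance,
$$\langle X,A|B\rangle,\ \langle X,B|C\rangle,\ \langle X,C|A\rangle\qquad\text{and}\qquad\langle X,A|C\rangle,\ \langle X,B|A\rangle,\ \langle X,C|B\rangle$$
have the same sum, although no exchange applies to either. This never happens for the score difference of two DAGs.

**Theorem 6** *For all $\mathcal G\le\mathcal H$, any two expansions of $(\mathcal G,\mathcal H)$ are connected by exchanges.*

Together, Theorems 4 and 6 show that the following three collections coincide:

- the term sets of the Chickering sequences from $\mathcal G$ to $\mathcal H$;
- the solutions of the identity in Definition 2;
- the sets obtained by exchanges from the terms of any one such sequence.

When the larger model is decomposable, few exchanges are needed.

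**Theorem 7** *If $\mathcal H$ has no v-structures, any two expansions of $(\mathcal G,\mathcal H)$ are connected by at most $n^4/4$ exchanges. For $\mathcal G$ empty and $\mathcal H$ complete, some two expansions require at least $\binom n3$.*

The upper bound comes from applying Theorem 4 in a second role. The terms whose pair contains a fixed sink $Z$ of $\mathcal G$ define a DAG on the neighbors of $Z$. Covered reversals and edge additions in that DAG both correspond to exchanges in the original expansion. Both theorems are proved in Appendix B.

## 5. Consequences for Gaussian Models

We consider zero-mean Gaussian distributions with positive definite covariance. For $t=\langle X,Y|\mathbf S\rangle$, let $r_t$ be the sample partial correlation of $X$ and $Y$ given $\mathbf S$. Let $N_s(\mathcal G)$ be the number of nodes with more than $s$ parents.

**Theorem 8** *Let $\mathcal G\le\mathcal H$. Draw $m$ iid records from a Gaussian distribution that factors according to $\mathcal G$, where $m$ exceeds the largest number of parents in $\mathcal H$.*

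1. *For any expansion $\mathcal T$ of $(\mathcal G,\mathcal H)$, the statistics $r_t$, $t\in\mathcal T$, are mutually independent.*
2. *Let $\Lambda$ be the maximized likelihood of $\mathcal G$ divided by that of $\mathcal H$. Then $\Lambda^{2/m}$ is a product of independent variables, of which $N_s(\mathcal H)-N_s(\mathcal G)$ have the $\mathrm{Beta}\big(\frac{m-s-1}2,\frac12\big)$ distribution, for each $s\ge0$.*

The null distribution is thus free of unknown parameters, and depends on the two DAGs only through their parent counts. In the example of Section 3 there are four factors, with $s=3,2,2,0$. The DAGs must be chosen independently of the data.

Such product laws are classical for nested decomposable models (Frydenberg and Lauritzen, 1989; Lauritzen, 1996) and for DAG models with compatible recursive factorizations (see Andersson and Perlman, 1998). Our proof uses the classical rotation argument. Theorem 4 supplies an order of the terms in which that argument applies to arbitrary nested DAGs.

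The same structure gives coordinates adapted to a whole chain of models.

**Theorem 9** *Let $\mathcal G_1\le\dots\le\mathcal G_k$. One can choose a conditioning set for each pair of nodes so that the resulting partial correlations map the positive definite correlation matrices bijectively onto $(-1,1)^{\binom n2}$. The choice can be made so that, for every $i$, the model of $\mathcal G_i$ is the set on which the coordinates of its non-adjacent pairs vanish.*

Coordinates of this kind are familiar from vines (Bedford and Cooke, 2002), and filling in a matrix along chordal graphs goes back to Grone et al. (1984). Here a single coordinate system serves every model of an arbitrary chain. Appendix C proves both results.

## 6. Conclusion

We have determined the sets of score changes that occur along Chickering sequences. They are exactly the sets with the correct sum, and for fixed endpoints they form one class under exchanges.

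Two quantitative questions remain open. Our proof of Theorem 6 gives no polynomial bound when $\mathcal H$ has v-structures. When it has none, the worst-case number of exchanges lies between the orders $n^3$ and $n^4$.

## Appendix A: Detailed Proof of Theorem 4

Call an expansion *full* if its endpoints are the empty DAG and a complete DAG. Every expansion of $(\mathcal G,\mathcal H)$ is part of a full one: build $\mathcal G$ one edge at a time, and complete $\mathcal H$ one edge at a time. For distinct terms, write $t\prec t'$ if $\mathbf E_t\subseteq\mathbf F_{t'}$.

**Lemma 10** *For any full expansion, the edges of the complete undirected graph can be deleted in an order such that, when $\mathbf E_t$ is deleted, the cliques containing it are exactly the members of $[t]$. Consequently $\prec$ has no cycle on any expansion.*

**Proof:** We maintain a chordal graph whose cliques of size at least two are partitioned by the blocks of the unused terms. By Lemma 3, this holds initially.

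Take a connected component with an edge, and a junction tree of its maximal cliques. Each maximal clique $\mathbf K$ lies in a block $[t]$. Since $\mathbf F_t$ is a clique, $\mathbf K=\mathbf F_t$. If $\mathbf E_t$ lies in another maximal clique, then by the junction property it lies in a tree neighbor of $\mathbf K$. In that case draw an arrow from $\mathbf K$ to one such neighbor.

Suppose every maximal clique has an outgoing arrow. A tree has more vertices than edges, so two cliques $\mathbf F_t$ and $\mathbf F_{t'}$ point to each other. Then $\mathbf E_t\cup\mathbf E_{t'}$ belongs to both blocks, a contradiction.

Hence some $\mathbf E_t$ lies in no maximal clique other than $\mathbf F_t$. Deleting this edge destroys exactly the cliques in $[t]$. It also preserves chordality. A new chordless cycle of length at least four would have had $\mathbf E_t$ as its only chord, so it would be a four-cycle. Its other two nodes would be non-adjacent common neighbors of $\mathbf E_t$, although both lie in $\mathbf F_t$.

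Finally, the span of a later term is a clique after $\mathbf E_t$ is deleted, so it does not contain $\mathbf E_t$. Thus $t\prec t'$ forces $t'$ to be used before $t$. $\square$

For use in Appendix B, we prove slightly more than Theorem 4. A *root* of $(\mathcal G,\mathcal H)$ is a clique $\mathbf R$ of $\mathcal G$ whose nodes have the same parents in both DAGs, all within $\mathbf R$. The empty set is a root. No pair of an expansion lies within a root, since these pairs are non-adjacent in $\mathcal G$.

**Lemma 11** *Let $\mathcal T$ be an expansion of $(\mathcal G,\mathcal H)$ and let $\mathbf R\ne\mathbf V$ be a root. Either some term of $\mathcal T$ is exposed in $\mathcal H$, or some sink of $\mathcal G$ outside $\mathbf R$ lies in no span of $\mathcal T$.*

**Proof:** Suppose neither holds. Form a directed graph on $\mathcal T\cup(\mathbf V\setminus\mathbf R)$ with the following arcs:

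- from $t$ to $t'$ if $t\prec t'$;
- from $t$ to $Y$ if $\mathbf E_t\subseteq\mathbf{Fa}^{\mathcal G}_Y$;
- from $Y$ to each of its children in $\mathcal G$;
- from $Y$ to $t$ if $Y\in\mathbf F_t$.

Every node outside $\mathbf R$ has an outgoing arc, because it lies in a span or has a child, and such a child is outside $\mathbf R$.

Every term $t$ also has one. Since $t$ is not exposed, some $\mathbf U\in\mathcal C(\mathcal H)\setminus[t]$ contains $\mathbf E_t$. By Lemma 3, $\mathbf U$ lies in another block or in $\mathcal C(\mathcal G)$. The first case gives an arc to a term. The second gives an arc to the head of $\mathbf U$ in $\mathcal G$, which is outside $\mathbf R$ because $\mathbf E_t\not\subseteq\mathbf R$. The directed graph therefore has a cycle.

Now add a new node $O$ as a parent of every node, obtaining $\mathcal G^+$ and $\mathcal H^+$. Add $O$ to the conditioning set of each $t\in\mathcal T$, obtaining $t^+$. These terms form an expansion of $(\mathcal G^+,\mathcal H^+)$, as we see by applying Definition 2 to the function $\mathbf W\mapsto f(O\mathbf W)-f(O)$.

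Extend this to a full expansion, building $\mathcal G^+$ with the edges out of $O$ last. The edge $O\to Y$ contributes the term $Y^+=\langle O,Y|\mathbf{Pa}^{\mathcal G}_Y\rangle$, with pair $OY$ and span $O\mathbf{Fa}^{\mathcal G}_Y$. For each of the four kinds of arc, an arc from $\alpha$ to $\beta$ gives $\alpha^+\prec\beta^+$. The cycle contradicts Lemma 10. $\square$

**Lemma 12** *Let $\emptyset\ne\mathbf E\subseteq\mathbf F$. Suppose the members of $\mathcal C(\mathcal H)$ containing $\mathbf E$ are exactly the sets between $\mathbf E$ and $\mathbf F$. Then Lower$(\mathbf E,\mathbf F)$ makes at most $|\mathbf F|-|\mathbf E|$ reversals, all covered. Afterward, no node has all of $\mathbf E$ among its parents.*

**Proof:** Every family containing $\mathbf E$ lies within $\mathbf F$, and this includes $\mathbf{Fa}_Y$. Let $W$ be the node chosen by the procedure. The set $\mathbf{Fa}_Y\cup\{W\}$ belongs to $\mathcal C(\mathcal H)$. Its head is not $Y$, since $W$ is not a parent of $Y$. By acyclicity, its head is not a parent of $Y$ either. Hence $\mathbf{Fa}_Y\subseteq\mathbf{Pa}_W$.

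It follows that $\mathbf{Fa}_W\subseteq\mathbf F$, and the choice of $W$ gives $\mathbf{Pa}_W=\mathbf{Fa}_Y$. So $Y\to W$ is covered. Reversing it adds $W$ to $\mathbf{Fa}_Y$ and preserves $\mathcal C(\mathcal H)$.

At the end, a node with all of $\mathbf E$ among its parents would lie in $\mathbf F=\mathbf{Fa}_Y$. It would be both a parent and a child of $Y$, which is impossible. $\square$

**Proof of Theorem 4:** Fix a root $\mathbf R$. Run Order-Terms, choosing sinks outside $\mathbf R$ and stopping when only $\mathbf R$ remains. We show in addition that *no parent set of a node in $\mathbf R$ ever changes*.

The invariant is that the unused terms form an expansion of the remaining pair of DAGs, with root $\mathbf R$. By Lemma 11, Step 2 or Step 3 is available.

In Step 2, Lemma 12 makes $t$ the term of the edge joining $\mathbf E_t$. Deleting that edge leaves an expansion with one fewer term.

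In Step 3, no block has a member containing $Z$. The members of $\mathcal C(\mathcal H)$ containing $Z$ are therefore those of $\mathcal C(\mathcal G)$, namely the sets between $\{Z\}$ and $\mathbf{Fa}^{\mathcal G}_Z$. By Lemma 12, $Z$ becomes a sink of $\mathcal H$ with the same parents as in $\mathcal G$. By Lemma 3, the terms remain an expansion once $Z$ is set aside.

In both steps $\mathbf E\not\subseteq\mathbf R$, so the head $Y$ and its children are outside $\mathbf R$. Only these nodes change parents, so the invariant holds.

A node that has been set aside has no child among the nodes remaining at that time, and its parents never change again. Each modification is therefore legal in the DAG on all of $\mathbf V$. At termination no terms are left, and every node has its parents from $\mathcal G$. Reading the modifications backward proves Property 1.

Covered reversals preserve v-structures. Deleting $X\to Y$ creates only v-structures of the form $X\to Z\leftarrow Y$. By Lemma 12, any such $Z$ has been set aside, so $X$ and $Y$ are its parents in $\mathcal G$. They are also non-adjacent in $\mathcal G$. This proves Property 2.

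Step 2 makes at most $n-1$ modifications. Step 3 makes at most $j-1$ when $j$ nodes remain. This proves Property 3. $\square$

## Appendix B: Exchange Proofs

### B.1 Preliminary Results

Fix $\mathcal G\le\mathcal H$. Call a term $\langle X,Y|\mathbf S\rangle$ *true* if $X\perp_{\mathcal G}Y\mid\mathbf S$. Deleting an edge from $\mathcal H$ leaves an independence map of $\mathcal G$ if and only if the term of that edge is true. Necessity follows from the Markov condition at $Y$. Sufficiency follows from contraction and the criterion in Section 2.1.

For $\mathbf W\subseteq\mathbf V$, let $\Gamma(\mathbf W)$ be the undirected graph on $\mathbf W$ in which $A$ and $B$ are adjacent unless $A\perp_{\mathcal G}B\mid\mathbf W\setminus AB$.

**Lemma 13**

1. *If $Z\in\mathbf W$ is a sink of $\mathcal G$, its neighbors in $\Gamma(\mathbf W)$ form a clique. For $\mathbf W=\mathbf V$, they are its parents in $\mathcal G$.*
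2. *If $U\in\mathbf W$ and $\mathbf W\setminus U$ contains every sink of $\mathcal G$, then $\Gamma(\mathbf W\setminus U)$ results from $\Gamma(\mathbf W)$ by joining the neighbors of $U$ and deleting $U$.*
3. *If $\mathbf W$ is an initial segment of a topological order of $\mathcal H$, ending in $Y$, then the neighbors of $Y$ in $\Gamma(\mathbf W)$ are the parents $X$ in $\mathcal H$ for which the term of $X\to Y$ is not true.*

**Proof:** Consider the moral graph of the subgraph of $\mathcal G$ induced by $\mathbf W$ and its ancestors. By the moralization criterion (Lauritzen, 1996), two nodes are adjacent in $\Gamma(\mathbf W)$ exactly when this graph joins them by a path with no interior node in $\mathbf W$.

The moral neighbors of a sink $Z$ are its parents, which are pairwise adjacent. Two such paths starting at $Z$ can therefore be joined so as to bypass $Z$. This gives (1). In (2), the moral graph is that of all of $\mathcal G$ for both sets, and the claim follows from the description by paths.

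For (3), put $\mathbf N=\mathbf W\setminus\mathbf{Fa}^{\mathcal H}_Y$, so that $Y\perp_{\mathcal G}\mathbf N\mid\mathbf{Pa}^{\mathcal H}_Y$. By weak union, $Y$ has no neighbor in $\mathbf N$. For a parent $X$, put $\mathbf S=\mathbf{Pa}^{\mathcal H}_Y\setminus X$. The statement $Y\perp_{\mathcal G}X\mathbf N\mid\mathbf S$ follows from $Y\perp_{\mathcal G}X\mid\mathbf S$ by contraction, and from $Y\perp_{\mathcal G}X\mid\mathbf{SN}$ by intersection. It implies both, so they are equivalent. $\square$

We also use the following combination of Lemmas 34–36 of Chickering (2002).

**Lemma 14 (Chickering, 2002)** *In a DAG, let $\mathbf Q$ consist of a node and its reversible parents, and let $\mathbf P$ be its compelled parents. Every node of $\mathbf Q$ has compelled parents $\mathbf P$. For any ordering of $\mathbf Q$, there is an equivalent DAG in which the parents of each node of $\mathbf Q$ are $\mathbf P$ and its predecessors in $\mathbf Q$.*

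### B.2 Proof of Theorem 6

We use induction on $n$ plus the number of terms. The case of no terms is trivial.

Suppose that for some sink $Z$ of $\mathcal G$, the collections $\mathcal C(\mathcal G)$ and $\mathcal C(\mathcal H)$ have the same members containing $Z$. By Lemma 3, removing $Z$ from both DAGs leaves the set of expansions unchanged, and induction applies. Assume from now on that there is no such sink. By Lemma 11, every expansion then contains an exposed term.

Call a term *removable* if it is true and is the term of an edge in some DAG equivalent to $\mathcal H$. An exposed term of an expansion is removable, by Lemma 12 and Theorem 4.

For removable $t$, write $\mathcal H-t$ for the DAG obtained by deleting the edge. The expansions containing $t$ correspond to the expansions of $(\mathcal G,\mathcal H-t)$. These exist by Theorem 1 and are connected by induction. Call two removable terms *linked* if the expansions containing them lie in the same class under exchanges. It suffices to link all true exposed terms.

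**Terms with different spans.** Let $t$ and $t'$ be true and exposed, with different spans. Their blocks are disjoint. Otherwise each span would contain the other pair, and exposure would make the spans equal. Hence $t'$ is still exposed in $\mathcal H-t$, and by Lemma 12 it can be deleted next. By Theorem 1, some expansion contains both terms, so they are linked.

If two different spans occur, this links all true exposed terms. We may therefore assume that they share one span $\mathbf F$.

By Lemma 12, $\mathbf F$ is the family of a node $Y$ in a DAG equivalent to $\mathcal H$. Write $\mathbf F=\mathbf P\cup\mathbf Q$ as in Lemma 14, and call the DAGs described there *normal*. In a normal DAG, covered reversals can reorder $\mathbf Q$ arbitrarily without changing the parents of any other node.

A *gap* is a non-adjacent pair of $\Gamma(\mathbf F)$ that meets $\mathbf Q$. We identify a gap $AB$ with the term $\langle A,B|\mathbf F\setminus AB\rangle$. This term is removable, since an endpoint can be placed last in $\mathbf Q$.

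Every true exposed term is a gap. Indeed, by Lemma 12, one of its endpoints has family $\mathbf F$ in some equivalent DAG. That endpoint is $Y$ or is joined to $Y$ by a reversible edge, so it lies in $\mathbf Q$.

**Gaps that share a node.** Let $XA$ and $XB$ be gaps, and put $\mathbf S=\mathbf F\setminus XAB$. Intersection gives $X\perp_{\mathcal G}AB\mid\mathbf S$.

If $X\in\mathbf Q$, place $X$ last, and delete $B\to X$ and then $A\to X$. Otherwise $A,B\in\mathbf Q$; place $A$ and $B$ last, in that order, and delete $X\to B$ and $X\to A$. In either case we have deleted the true terms $\langle X,B|A\mathbf S\rangle$ and $\langle X,A|\mathbf S\rangle$. Some expansion contains both, and one exchange produces $\langle X,A|B\mathbf S\rangle$. So the two gaps are linked.

We are done if the graph formed by the gaps is connected. Assume it is not. This has two consequences.

(a) *No sink of $\mathcal G$ lies in $\mathbf Q$.* If a sink $Z$ did, then by Lemma 13(1) every gap would contain $Z$ or share a node with a gap containing $Z$.

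(b) *Any $U\in\mathbf Q$ and $X\in\mathbf P$ are joined in $\Gamma(\mathbf F)$ by a path with interior in $\mathbf Q$.* To see this, choose $B,D\in\mathbf Q$ in different components of the gap graph. They are adjacent in $\Gamma(\mathbf F)$, and every other node of $\mathbf F$ is adjacent to at least one of them. Otherwise gaps would connect $B$ to $D$.

**A removable edge elsewhere.** We claim that some normal DAG has an edge with a true term $t_0$ that points into a node outside $\mathbf Q$. This will finish the proof. Given a gap, reorder $\mathbf Q$ so that the gap is the term of an edge. The two edges point into different nodes, so deleting one does not change the term of the other. Hence every gap is linked to $t_0$.

Suppose the claim fails. Choose a normal DAG and a topological order of it so that the last sink $Z$ of $\mathcal G$ occurs as late as possible. From here on, parents refer to this DAG. By (a), $Z\notin\mathbf Q$, so no edge into $Z$ has a true term.

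If $Z$ is the last node, parts (1) and (3) of Lemma 13 show that it is a sink with the same parents in both DAGs. We excluded this at the start. So let $U$ be the next node, and let $\mathbf W$ be the initial segment ending in $U$. The edge $Z\to U$ is present, since otherwise we could swap the two nodes in the order.

We show that the neighbors of $U$ in $\Gamma(\mathbf W)$ are exactly $\mathbf{Pa}_U$. For $U\notin\mathbf Q$, this is Lemma 13(3).

For $U\in\mathbf Q$, we have $Z\in\mathbf P$. Thus $U$ is the first node of $\mathbf Q$, and $\mathbf{Pa}_U=\mathbf P$. The rest of $\mathbf Q$ can be placed directly after $U$. Apply Lemma 13(3) with each node of $\mathbf Q$ placed last in turn. It shows that these nodes have the same neighbors in $\Gamma(\mathbf{WQ})$ as in $\Gamma(\mathbf F)$. Now remove the nodes of $\mathbf Q\setminus U$ using Lemma 13(2). By (b), $U$ becomes adjacent to all of $\mathbf P$, and by Lemma 13(3) it has no other neighbors.

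By Lemma 13(1), every neighbor of $Z$ in $\Gamma(\mathbf W)$ other than $U$ is also a neighbor of $U$. By Lemma 13(2), the neighbors of $Z$ in $\Gamma(\mathbf W\setminus U)$ are therefore $\mathbf{Pa}_U\setminus Z$. By Lemma 13(3), they are also $\mathbf{Pa}_Z$. Hence $Z\to U$ is covered.

If $U\in\mathbf Q$, this contradicts the fact that $Z\in\mathbf P$ is a compelled parent. If $U\notin\mathbf Q$, reversing the edge gives a normal DAG with an order in which $Z$ is later. This contradicts our choice and proves the claim. $\square$

### B.3 Proof of Theorem 7

Since $\mathcal H$ has no v-structures, its skeleton is chordal and $\mathcal C(\mathcal H)$ consists of its nonempty cliques. We move an arbitrary expansion $\mathcal T$ to one that depends only on $(\mathcal G,\mathcal H)$.

Fix a sink $Z$ of $\mathcal G$. Let $\mathbf N$ be the nodes adjacent to $Z$ in $\mathcal H$, and put $\mathbf R=\mathbf{Pa}^{\mathcal G}_Z$. By Lemma 3, $\mathbf R$ is a clique of $\mathcal H$ within $\mathbf N$. Fix an acyclic orientation $\mathcal M$ of the skeleton of $\mathcal H$ on $\mathbf N$ that has no v-structures and in which $\mathbf R$ comes first. Maximum cardinality search started in $\mathbf R$ provides one.

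Define a graph $\mathcal L$ on $\mathbf N$ as follows. Nodes of $\mathbf R$ have their parents from $\mathcal M$. Every other node $Y$ occurs in a unique term $\langle Z,Y|\mathbf S_Y\rangle$ of $\mathcal T$, and has parents $\mathbf S_Y\subseteq\mathbf N$. A cycle in $\mathcal L$ would give a cycle of $\prec$, so $\mathcal L$ is a DAG by Lemma 10. Put
$$\mathcal T_Z=\{\langle X,Y|\mathbf S\rangle: Z\notin\mathbf S,\ \langle X,Y|Z\mathbf S\rangle\in\mathcal T\}.$$

The nonempty sets $\mathbf U\not\ni Z$ with $Z\mathbf U\in\mathcal C(\mathcal H)$ form $\mathcal C(\mathcal M)$. Lemma 3 partitions them into the nonempty subsets of $\mathbf R$, the sets between $Y$ and $Y\mathbf S_Y$, and the blocks of $\mathcal T_Z$. The first two kinds make up $\mathcal C(\mathcal L)$. Thus $\mathcal T_Z$ is an expansion of $(\mathcal L,\mathcal M)$, with root $\mathbf R$.

Take the Chickering sequence from Appendix A that uses these terms and changes no parent set in $\mathbf R$. Each of its steps is carried out by one exchange in $\mathcal T$:

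- Reversing a covered edge $X\to Y$ with $\mathbf{Pa}_X=\mathbf S$ replaces $\langle Z,X|\mathbf S\rangle,\langle Z,Y|X\mathbf S\rangle$ by $\langle Z,Y|\mathbf S\rangle,\langle Z,X|Y\mathbf S\rangle$.
- Adding $X\to Y$ when $\mathbf{Pa}_Y=\mathbf S$ replaces $\langle Y,Z|\mathbf S\rangle,\langle Y,X|Z\mathbf S\rangle$ by $\langle Y,X|\mathbf S\rangle,\langle Y,Z|X\mathbf S\rangle$.

After each exchange, $\mathcal L$ is the next DAG of the sequence and $\mathcal T_Z$ is the set of its unused terms. At the end, $Z$ lies in no conditioning set, and the terms containing $Z$ are determined by $\mathcal M$. The other terms form an expansion of the two DAGs with $Z$ removed, and we repeat the construction there.

By Property 3 of Theorem 4, a round with $|\mathbf N|\le j$ takes at most $j^3/2$ exchanges. The total is at most $\sum_{j<n}j^3/2\le n^4/8$. Any two expansions are therefore within $n^4/4$ exchanges.

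For the lower bound, consider a full expansion. Each triple of nodes lies in exactly one block. Mark the member of the triple that belongs to the conditioning set of that term. The exchange in Definition 5 moves the mark only in the triple $XAB$. The expansion $\{\langle X_i,X_j|X_1\cdots X_{i-1}\rangle:i<j\}$ marks the first node of every triple, and its mirror image marks the last. $\square$

## Appendix C: Gaussian Proofs

**Proof of Theorem 8:** Extend $\mathcal T$ to an expansion from $\mathcal G$ to a complete DAG, and run Order-Terms. Suppose it has just deleted $X\to Y$, with term $t=\langle X,Y|\mathbf S\rangle\in\mathcal T$. Let $\mathcal K$ be the current DAG on the remaining nodes.

By Lemma 12, no deletion creates a v-structure among the remaining nodes, so $\mathcal K$ has none. Only successive sinks of $\mathcal G$ have been set aside, and $\mathcal K$ is an independence map of what remains of $\mathcal G$. The marginal distribution of the remaining nodes therefore factors according to $\mathcal K$.

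Let $\mathbf B$ consist of $Y$ and its descendants in $\mathcal K$. Let $\mathbf A$ be the remaining nodes outside $\mathbf{BS}$, so that $X\in\mathbf A$. The family of a node outside $\mathbf B$ lies within $\mathbf{AS}$.

The family of a node in $\mathbf B$ lies within $\mathbf{BS}$, by induction along a topological order. This holds for $Y$. Any other node of $\mathbf B$ has a parent $D\in\mathbf B$, and its other parents are parents or children of $D$, since there are no v-structures.

It follows that $\mathbf A$ and $\mathbf B$ are independent given $\mathbf S$. Moreover, the span of every later term belongs to $\mathcal C(\mathcal K)$, and so lies within $\mathbf{AS}$ or within $\mathbf{BS}$.

Regard the data for each variable as a column in $\mathbb R^m$, and condition on the columns of $\mathbf{AS}$. The columns of $\mathbf B$ are a linear function of those of $\mathbf S$, plus a noise matrix with iid centered Gaussian rows. Apply to them one orthogonal map, chosen uniformly among those that fix the columns of $\mathbf S$.

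This preserves their conditional distribution. It also preserves the Gram matrices of $\mathbf{AS}$ and of $\mathbf{BS}$, and hence every later statistic. Given the original data, the new $r_t$ is the cosine between a fixed nonzero vector and a uniformly random direction in dimension $m-|\mathbf S|\ge2$. So $r_t$ is independent of the vector of later statistics, and
$$1-r_t^2\sim\mathrm{Beta}\Big(\frac{m-|\mathbf S|-1}2,\frac12\Big).$$
This proves (1).

Let $\hat\Sigma$ be the sample covariance matrix, and take $f(\mathbf W)=-\frac m2\log\det\hat\Sigma_{\mathbf W}$ on sets of size at most $m$. No larger set occurs in Definition 2 for $\mathcal T$. Up to a common constant, $S_f$ is the maximized log likelihood, and $\Delta_tf=-\frac m2\log(1-r_t^2)$. Hence $\Lambda^{2/m}=\prod_t(1-r_t^2)$.

Finally, order $\mathcal T$ by Theorem 4. A covered reversal swaps two parent counts. An addition with $|\mathbf S|=s$ increases $N_s$ by one and leaves the other counts $N_{s'}$ unchanged. This proves (2). $\square$

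**Proof of Theorem 9:** By Theorem 1, some Chickering sequence runs from the empty DAG through $\mathcal G_1,\dots,\mathcal G_k$ to a complete DAG. As coordinates of a correlation matrix $\Sigma$, take the partial correlations $\rho_t$ of its terms.

Given values in $(-1,1)$, fill in $\Sigma$ in the reverse of the order of Lemma 10. We keep the submatrix of every clique of filled entries positive definite. When $t=\langle X,Y|\mathbf S\rangle$ is reached, $X\mathbf S$ and $Y\mathbf S$ are already cliques. By the Schur complement formula, $\rho_t$ is an increasing affine function of $\Sigma_{XY}$, and $\Sigma_{XY\mathbf S}$ is positive definite exactly when $|\rho_t|<1$. Every new clique lies within $XY\mathbf S$. Thus exactly one positive definite correlation matrix has the given coordinates.

Now take $f(\mathbf W)=-\frac12\log\det\Sigma_{\mathbf W}$. The score of the complete DAG minus that of $\mathcal G_i$ is the Kullback–Leibler divergence of the distribution from the product of its conditionals along $\mathcal G_i$. It equals $-\frac12\sum\log(1-\rho_t^2)$, summed over the pairs that are non-adjacent in $\mathcal G_i$. So the distribution factors according to $\mathcal G_i$ exactly when these coordinates vanish. $\square$
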